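\documentclass[a4paper,11pt]{article}
\usepackage{mathptmx}
\usepackage{amssymb,amsmath,amsthm}
\usepackage{a4wide}
\usepackage[shortlabels]{enumitem}
\setlist[enumerate]{label=(\alph*)}
\usepackage[colorlinks,citecolor=blue]{hyperref}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\norm}[1]{\|#1\|}
\newcommand{\skalp}[1]{\langle #1\rangle}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\inn}{\operatorname{int}}
\newcommand{\dr}{\mathrm{d}}
\newcommand{\xb}{\bar x}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\title{When second-order conditions can have no gap\\
-- or --\\
the golden ratio in $p$-order cone programming}
\author{Claude}
\date{Autonomous unpublished manuscript}

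\begin{document}
\maketitle

\noindent
{\bf Abstract.}\
We ask for which constraint sets there exists any curvature term that yields no-gap
second-order optimality conditions. We answer this question for all products of
polyhedra with $p$-order, power, semidefinite, and exponential cones.
The answer is an explicit inequality in the parameters of the factors.
If it holds, the sufficient condition based on the second subderivative characterizes
essential local minimizers of second order without a constraint qualification, even
though second-order tangent sets may be empty. If it fails, every curvature term leaves a gap.
For example, one $p$-order cone always admits no-gap conditions, while two of them do so
if and only if $p>(1+\sqrt5)/2$.
We also show that a convex semialgebraic set with interior points admits no-gap conditions in combination with
any number of second-order cones if and only if it is parabolically regular.

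\section{Introduction}

We consider the problem
\begin{equation}\label{P}\tag{P}
	\min\{f_0(x)\,|\,F(x)\in C\},
\end{equation}
where $f_0\colon\R^n\to\R$ and $F\colon\R^n\to\R^m$ are twice continuously differentiable and
$C\subset\R^m$ is closed and convex. Second-order optimality conditions for \eqref{P} add a
curvature term of $C$ to the Hessian of the Lagrangian. They are said to have no gap if the
sufficient condition is the necessary one with a strict inequality.

Conditions of this kind are available if $C$ is second-order regular, see
\cite{BCS,BS}, which covers semidefinite and second-order cone programs, see also \cite{BR}.
More generally, they are available if $C$ is parabolically derivable and parabolically regular, see \cite{MMS}.
All of these assumptions require nonempty second-order tangent sets. Thus, they exclude the $p$-order cones with
$p<2$, the nonsymmetric power cones, and the exponential cone.
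Ouyang, Ye, and Zhang \cite{OYZ} allow empty second-order tangent sets, but their matching pair of conditions
is stated in terms of tangents to the feasible set $F^{-1}(C)$. Likewise, Penot's compound tangent sets
from \cite{Pe94} depend on $F$ and not only on $C$.
For necessary conditions in exponential cone programming, we refer to \cite{LF} and the references therein.

The situation for sufficient conditions is much better. Benko et al.\ \cite{BGYZZ} showed that the second
subderivative of the indicator function of $C$ gives a sufficient condition for every closed set and without
any constraint qualification. Benko and Mehlitz \cite{BM} derived this result from calculus rules
and applied it to products of second-order cones.
In their introduction, they suspect that no-gap conditions may exist only in restrictive settings,
whichever tool is chosen to measure curvature.
This raises a question which, to our knowledge, has not been studied:
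\emph{for which sets $C$ is their sufficient condition also necessary, and where it is not, can another
curvature term close the gap?}

We settle this question for arbitrary products of the cones named above.
To each such cone we attach two explicit numbers $\beta\geq0$ and $\gamma\geq2$.
Theorem~\ref{thm:main} says that, for a product of $\ell$ cones and a polyhedron, the condition
\[
	\beta_i\prod_{j\neq i}\gamma_j<1\qquad\forall i\in\{1,\ldots,\ell\}
\]
is equivalent to necessity of the sufficient condition, and also to the existence of any curvature term without a gap.
Hence, no-gap conditions reach beyond parabolic regularity, but how far depends on the
number of constraints. The mechanism can be seen in the problem
\[
	\min\bigl\{r-\eta s^2\,\big|\,\norm{(1,s)}_p\leq 1+a,\ \norm{(s,a)}_p\leq s+r\bigr\}
\]
with $p<2$ and small $\eta>0$. The first constraint has infinite curvature and forces $a$ to be at least of order $s^p$.
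The second one then forces $r$ to be at least of order $s^{p^2-p+1}$.
If $p^2-p\leq1$, this makes the origin a local minimizer. However, the multiplier of the first
constraint is zero, and the direction in which $s$ increases is a ray of the second cone, so the second subderivative detects no curvature.
Our second main result, Theorem~\ref{thm:semialgebraic}, shows that such an effect occurs for every convex semialgebraic
set with interior points which is not parabolically regular, once enough second-order cones are present.
In this sense, the suspicion from \cite{BM} is correct.

The positive results rest on a link between second-order conditions and H\"older error bounds for the set of multipliers.
The error bounds themselves are of a known type. They go back to Sturm \cite{St} for semidefinite cones and were
obtained in \cite{LLP,LLLP} for $p$-order and power cones. The chains of constraints in our counterexamples are modeled on the
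worst-case example in \cite{St}.

Section~\ref{sec:prelim} contains notation and the precise form of the question.
In Section~\ref{sec:cones}, we collect the required properties of the cones.
Necessity of the sufficient condition is proved in Section~\ref{sec:positive}, and the obstruction is
constructed in Section~\ref{sec:negative}. The two characterizations follow in Section~\ref{sec:characterizations},
and Section~\ref{sec:conclusions} comments on their scope.

\section{Preliminaries}\label{sec:prelim}

\subsection{Notation}

Our notation follows \cite{BM,RW}. For a closed convex set $K$ and $y\in K$, the tangent and normal cone are denoted by $T_K(y)$ and $N_K(y)$,
and $\delta_K$ is the indicator function. The polar of a cone $K$ is $K^\circ$, and $\mathtt e_1,\mathtt e_2,\ldots$ are the unit vectors.
Spaces of symmetric matrices carry the trace inner product.
The letter $c$ stands for positive constants which may change from line to line.

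The support function $\sigma_{K-y}(\lambda):=\sup_{y'\in K}\skalp{\lambda,y'-y}$ is nonnegative and lower semicontinuous, and it vanishes
exactly on $N_K(y)$. If $K$ is a cone, it equals $-\skalp{\lambda,y}$ on $K^\circ$ and $\infty$ elsewhere.
Projecting $y+h$ onto $K$, we see that
\begin{equation}\label{eq:basic}
	\skalp{\lambda,h}-\sigma_{K-y}(\lambda)\leq\norm{\lambda}\dist(y+h,K)\qquad\forall \lambda,h.
\end{equation}

\subsection{Second subderivative and regular pairs}

Let $K$ be closed and convex, $y\in K$, and $v\in T_K(y)$. The second subderivative of $\delta_K$ is given by
\[
	\dr^2\delta_K(y;\lambda)(v)=\liminf_{\substack{t\downarrow0,\,v'\to v,\\ y+tv'\in K}}\frac{-2\skalp{\lambda,v'}}{t}.
\]
It is positively homogeneous in $\lambda$, vanishes for $\lambda=0$, and is nonnegative for $\lambda\in N_K(y)$.
For such $\lambda$, the second subderivative associated with a product of sets is at least the sum of those associated with the factors.
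We use the inner second-order tangent set
\[
	T^2_K(y;v):=\{w\,|\,\dist(y+tv+\tfrac12t^2w,K)=o(t^2)\text{ as }t\downarrow0\}.
\]
The definitions give
\begin{equation}\label{eq:parabolic}
	\dr^2\delta_K(y;\lambda)(v)\leq\inf\{-\skalp{\lambda,w}\,|\,w\in T^2_K(y;v)\}\qquad\forall\lambda\in N_K(y)\cap\{v\}^\perp.
\end{equation}

\begin{definition}
	The pair $(y,v)$ is regular for $K$ if \eqref{eq:parabolic} holds with equality for all $\lambda\in N_K(y)\cap\{v\}^\perp$.
\end{definition}

If $y+tv\in K$ for small $t>0$, then $0\in T^2_K(y;v)$ and the pair is regular.
For a regular pair, the choice $\lambda=0$ gives $T^2_K(y;v)\neq\varnothing$ and, hence, $\dist(y+tv,K)=O(t^2)$.
For semialgebraic $K$, inner and outer second-order tangent sets coincide. Regularity of all pairs then means that
$K$ is parabolically regular at each of its points for each normal vector, see \cite[Definition~13.65]{RW} and \cite[Theorem~3.3]{MMS}.

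\subsection{Second-order optimality conditions}

For a feasible point $\xb$ of \eqref{P} and $\alpha\geq0$, put $L^\alpha(x,\lambda):=\alpha f_0(x)+\skalp{\lambda,F(x)}$ and
\[
	\mathcal C(\xb):=\{u\in\R^n\,|\,\nabla F(\xb)u\in T_C(F(\xb)),\ \skalp{\nabla f_0(\xb),u}\leq0\}.
\]
Following Penot \cite{Pe98}, $\xb$ is an essential local minimizer of second order if, for some $\varepsilon>0$,
\begin{equation}\label{eq:essential}
	\max\{f_0(x)-f_0(\xb),\dist(F(x),C)\}\geq\varepsilon\norm{x-\xb}^2\qquad\text{for all $x$ near $\xb$.}
\end{equation}
We say that SOSC holds at $\xb$ if, for each $u\in\mathcal C(\xb)\setminus\{0\}$, there are $\alpha\geq0$ and $\lambda\in N_C(F(\xb))$ with
\begin{equation}\label{eq:SOSC}
	\nabla_xL^\alpha(\xb,\lambda)=0,\qquad
	\nabla^2_{xx}L^\alpha(\xb,\lambda)(u,u)+\dr^2\delta_C(F(\xb);\lambda)(\nabla F(\xb)u)>0.
\end{equation}
The requirement $\lambda\in N_C(F(\xb))$ is in fact automatic, see \cite[Remark~5.3]{BM}.

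\begin{proposition}[{\cite[Theorem~3.3]{BGYZZ}, \cite[Theorem~5.2]{BM}}]\label{prop:sufficient}
	If SOSC holds at $\xb$, then $\xb$ is an essential local minimizer of second order.
\end{proposition}

\begin{definition}
	The set $C$ is exact if, for all $n$, $f_0$, and $F$, SOSC holds at each essential local minimizer of second order of \eqref{P}.
\end{definition}

Next, we formalize no-gap conditions with an unspecified tool. Since we aim at impossibility results, we demand as little as we can.
Call a feasible point $\xb$ \emph{simple} if there is exactly one $\lambda\in N_C(F(\xb))$ with $\nabla_xL^1(\xb,\lambda)=0$.
At a simple point, we have $N_C(F(\xb))\cap\ker\nabla F(\xb)^\top=\{0\}$, i.e., Robinson's constraint qualification holds.

\begin{definition}\label{def:gapfree}
	A function $\kappa\colon C\times\R^m\times\R^m\to[-\infty,\infty]$ is a gap-free curvature term for $C$ if,
	for all $n$, $f_0$, and $F$ and each simple point $\xb$ with multiplier $\lambda$, the function
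	\[
		u\mapsto\nabla^2_{xx}L^1(\xb,\lambda)(u,u)+\kappa(F(\xb),\lambda,\nabla F(\xb)u)
	\]
	has the following properties.
	\begin{itemize}
		\item[\textup{(N)}] If $\xb$ is a local minimizer, it is nonnegative on $\mathcal C(\xb)\setminus\{0\}$.
		\item[\textup{(S)}] If it is positive on $\mathcal C(\xb)\setminus\{0\}$, then $\xb$ is a local minimizer.
	\end{itemize}
\end{definition}

No continuity, homogeneity, or separability is required of $\kappa$.

\begin{proposition}\label{prop:exact_gapfree}
	If $C$ is exact, then $\kappa(y,\lambda,v):=\dr^2\delta_C(y;\lambda)(v)$ is a gap-free curvature term.
\end{proposition}
\begin{proof}
	Proposition~\ref{prop:sufficient} gives (S). Let $\xb$ be a simple local minimizer.
	Robinson's constraint qualification yields $\dist(x,F^{-1}(C))\leq c\dist(F(x),C)$ near $\xb$, see \cite[Theorem~2.87]{BS}.
	Thus, $f_0(x)-f_0(\xb)+c\dist(F(x),C)\geq0$ near $\xb$.
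	For each $\varepsilon>0$, the point $\xb$ is therefore an essential local minimizer of second order for the objective $f_0+\varepsilon\norm{\cdot-\xb}^2$,
	and SOSC holds for this objective. In \eqref{eq:SOSC}, $\alpha=0$ would give $\lambda=0$, which is impossible.
	Hence, we can normalize to $\alpha=1$, and $\lambda$ is the unique multiplier. Letting $\varepsilon\downarrow0$ gives (N).
\end{proof}

\section{Variational geometry of standard cones}\label{sec:cones}

By a \emph{standard cone}, we mean one of the following sets, where $k\geq3$, $p\in(1,\infty)$, $\theta\in[\frac12,1)$, and $d\geq2$.
The table also defines the numbers $\beta=\beta(K)$ and $\gamma=\gamma(K)$.
\[
\renewcommand{\arraystretch}{1.3}
\begin{array}{l|l|c|c}
	& K&\beta&\gamma\\\hline
	\text{$p$-order cone}&\mathcal Q^p_k:=\{y\in\R^k\,|\,\norm{(y_2,\ldots,y_k)}_p\leq y_1\}&\max\{2-p,0\}&\max\{2,\frac p{p-1}\}\\
	\text{power cone}&\mathcal P_\theta:=\{y\in\R_+^2\times\R\,|\,|y_3|\leq y_1^\theta y_2^{1-\theta}\}&2-\frac1\theta&\frac1{1-\theta}\\
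	\text{semidefinite cone}&\mathcal S^d_+:=\{y\in\R^{d\times d}\,|\,y=y^\top\succeq0\}&0&2^{d-1}\\
	\text{exponential cone}&\mathcal E:=\operatorname{cl}\{y\in\R^3\,|\,y_2>0,\ y_2e^{y_3/y_2}\leq y_1\}&\frac12&2
\end{array}
\]
Power cones with $\theta<\frac12$ are covered by exchanging $y_1$ and $y_2$.
For $p$-order and power cones, we have $\gamma=(2-\beta)/(1-\beta)$.
The values for $\mathcal E$ are a convention, chosen such that our criterion fails whenever $\mathcal E$ is combined with a further standard cone.

\subsection{Second subderivative of the indicator function}

\begin{lemma}\label{lem:cones}
	Let $K$ be a standard cone.
	\begin{enumerate}
		\item If $K\neq\mathcal E$ and $y\in K$, there is $c>0$ with $\dist(y+h,K)\leq c\norm h^{2-\beta}$ for all $h\in T_K(y)$.
		\item If $y\in K$, $v\in T_K(y)$, and $(y,v)$ is not regular, then $\beta>0$ and $N_K(y)=\R_+\nu$ for a vector $\nu\neq0$ with
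			$\skalp{\nu,v}=0$ and $\dr^2\delta_K(y;\nu)(v)=\infty$.
		\item If $\beta>0$, there are $y\in K$ and $v\in T_K(y)$ with $\dist(y+tv,K)\geq ct^{2-\beta}$ for small $t>0$.
		\item If $K$ is a $p$-order or power cone and $y\in K\setminus\{0\}$, then $N_K(y)$ is a ray or $\{0\}$.
	\end{enumerate}
\end{lemma}
\begin{proof}
	Since $\dist(y+h,K)\leq\norm h$, it suffices to prove (a) for small $h$.

	Call $y$ reducible if $K$ coincides near $y$ with $\Xi^{-1}(D)$, where $D$ is a closed convex cone, $\Xi$ is twice continuously
	differentiable, $\Xi(y)=0$, and $\nabla\Xi(y)$ is surjective. The origin and interior points are reducible.
	At a reducible point, we have $T_K(y)=\nabla\Xi(y)^{-1}D$, $N_K(y)=\nabla\Xi(y)^\top D^\circ$, and $\dist(y',K)\leq c\dist(\Xi(y'),D)$ for $y'$ near $y$.
	This gives (a) with exponent $2$.
	For $\lambda=\nabla\Xi(y)^\top\mu$ with $\mu\in D^\circ$, a Taylor expansion of $\skalp{\mu,\Xi(y+tv')}\leq0$ yields
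	$\dr^2\delta_K(y;\lambda)(v)\geq\skalp{\mu,\nabla^2\Xi(y)(v,v)}$.
	Each solution $w$ of $\nabla\Xi(y)w=-\nabla^2\Xi(y)(v,v)$ lies in $T^2_K(y;v)$, and $-\skalp{\lambda,w}$ equals this lower bound.
	Thus, all pairs $(y,v)$ are regular. All points of $\mathcal S^d_+$ are reducible by \cite[Example~3.140]{BS}, which settles this cone.

	Let $y\neq0$ be a boundary point of a $p$-order or power cone. Near $y$, the cone is given by $\phi(y')\leq0$, where
	$\phi(y')=\sum_{j\geq2}|y_j'|^p-(y_1')^p$ for $\mathcal Q^p_k$. For $\mathcal P_\theta$, we take
	$\phi(y')=|y_3'|^{1/\theta}-y_1'(y_2')^{1/\theta-1}$ if $y_2>0$, and $\phi(y')=|y_3'|^{1/(1-\theta)}-y_2'(y_1')^{\theta/(1-\theta)}$ otherwise.
	In all cases,
	\[
		\phi(y')=\psi(y')+\sum_{j\in J}|y'_j|^{2-\beta}
	\]
	for an index set $J$ with $y_J=0$, which is empty if $\beta=0$. Here, $\psi$ is twice continuously differentiable near $y$ and independent of $y_J'$,
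	and $\nu:=\nabla\psi(y)=\nabla\phi(y)\neq0$.
	As $\phi$ is continuously differentiable, we get $N_K(y)=\R_+\nu$ and $\dist(y',K)\leq c\max\{\phi(y'),0\}$ near $y$. This proves (a) and (d).

	If $\skalp{\nu,v}<0$, then $y+tv\in K$ for small $t$. So let $\skalp{\nu,v}=0$. For $y+tv'\in K$ with $t\downarrow0$ and $v'\to v$, we have
	\[
		\frac{-2\skalp{\nu,v'}}t\geq\nabla^2\psi(y)(v,v)+2t^{-\beta}\sum_{j\in J}|v_j'|^{2-\beta}+o(1).
	\]
	If $v_J\neq0$, then $\dr^2\delta_K(y;\nu)(v)=\infty$.
	If $v_J=0$, then $w:=-\nabla^2\psi(y)(v,v)\,\nu/\norm\nu^2$ satisfies $w_J=0$ and $\phi(y+tv+\frac12t^2w)=o(t^2)$.
	Thus, $w\in T^2_K(y;v)$ and $-\skalp{\nu,w}=\nabla^2\psi(y)(v,v)$, so the pair is regular. This proves (b).
	For (c), take $v:=\mathtt e_3$ and $y:=\mathtt e_1+\mathtt e_2$ for $\mathcal Q^p_k$ or $y:=\mathtt e_2$ for $\mathcal P_\theta$.
	Then $\phi(y+tv)=t^{2-\beta}$, and $\phi$ is Lipschitz continuous near $y$.

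	Finally, let $K=\mathcal E$. Points with $y_2>0$ are reducible. So are points with $y_2=0$ and $y_3<0$, because $y_2'e^{y_3'/y_2'}$, extended by zero
	to $y_2'\leq0$, is smooth near them, and the inequalities $y_2'\geq0$ and $y_1'\geq y_2'e^{y_3'/y_2'}$ have independent gradients.
	It remains to consider $y=(y_1,0,0)$ with $y_1>0$. We have $y+tv\in\mathcal E$ for small $t$ if $v_2>0$, and also if $v_2=0$ and $v_3\leq0$.
	Hence, $N_{\mathcal E}(y)=\R_+\nu$ for $\nu:=-\mathtt e_2$, and only directions with $v_2=0<v_3$ can fail to be regular.
	All $y'\in\mathcal E$ near $y$ satisfy $y_3'\leq c(y_2')^{2/3}$, since $y_3'\leq y_2'\ln(y_1'/y_2')$ if $y_2'>0$.
	For the directions in question, $y+tv'\in\mathcal E$ therefore forces $v_2'\geq c\sqrt t$ if $t$ is small and $v'$ is near $v$. This gives (b).
	The same inequality, applied to the projection of $y+t\mathtt e_3$ onto $\mathcal E$, gives (c).
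\end{proof}

We have $\dist(\lambda,N_K(y))=\max\{\skalp{\lambda,h}\,|\,h\in T_K(y),\,\norm h\leq1\}$.
Thus, \eqref{eq:basic} and Lemma~\ref{lem:cones}(a) give, for a standard cone $K\neq\mathcal E$ and $y\in K$,
\begin{equation}\label{eq:dual}
	t\dist(\lambda,N_K(y))\leq\sigma_{K-y}(\lambda)+c\norm\lambda t^{2-\beta}\qquad\forall\lambda,\ \forall t>0.
\end{equation}

\subsection{An error bound}

The next lemma is an instance of the facial reduction technique from \cite{St,LLP,LLLP}.
We include a proof because we need a bound for mixed products in which each factor contributes its own exponent.

\begin{lemma}\label{lem:errorbound}
	Let $D$ be a convex polyhedral cone, let $K_1,\ldots,K_k$ be standard cones different from $\mathcal E$, where $k\geq0$, and let $W$ be a subspace.
	Put $N:=D\times K_1^\circ\times\ldots\times K_k^\circ$ and $\Gamma:=\prod_{j=1}^k\gamma(K_j)$. Then there is $c>0$ with
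	\[
		\dist(\lambda,N\cap W)\leq c\dist(\lambda,W)^{1/\Gamma}\qquad\forall\lambda\in N\text{ with }\norm\lambda\leq1.
	\]
\end{lemma}
\begin{proof}
	We use induction on $\sum_j\dim K_j$. For $k=0$, this is Hoffman's error bound \cite{Ho}.
	Otherwise, put $Q:=\prod_jK_j^\circ$ and write $\lambda=(\lambda_D,\lambda_Q)$. Let $\varrho:=\dist(\lambda,W)\leq1$; we may assume $\varrho>0$.
	By Hoffman's bound, the polyhedral cone $Z:=\{\mu\in W\,|\,\mu_D\in D\}$ contains a point $\lambda'$ with $\norm{\lambda'-\lambda}\leq c\varrho$.
	If some $\bar\mu\in Z$ satisfies $\bar\mu_Q\in\inn Q$, then $\lambda'+c'\varrho\bar\mu\in N\cap W$ for a large constant $c'$, and we are done.

	If there is no such $\bar\mu$, separation gives a nonzero $z\in Q^\circ=\prod_jK_j$ with $\skalp{z,\mu_Q}\geq0$ for all $\mu\in Z$.
	Fix $j$ with $z_j\neq0$. Then
	\[
		0\leq-\skalp{z_j,\lambda_j}\leq-\skalp{z,\lambda_Q}\leq\skalp{z,\lambda'_Q-\lambda_Q}\leq c\varrho.
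	\]
	Put $\beta:=\beta(K_j)$ and $g:=(2-\beta)/(1-\beta)$. From \eqref{eq:dual} with $y:=z_j$ and $t:=\varrho^{1/(2-\beta)}$, we obtain
	$\dist(\lambda_j,N_{K_j}(z_j))\leq c\varrho^{1/g}$.
	Let $N'\subset N$ result from replacing $K_j^\circ$ by $N_{K_j}(z_j)$.
	The projection $\lambda''$ of $\lambda$ onto $N'$ has norm at most $1$, and both $\norm{\lambda''-\lambda}$ and $\dist(\lambda'',W)$ are at most $c\varrho^{1/g}$.

	If $K_j$ is a $p$-order or power cone, then $g=\gamma(K_j)$, and the new factor is polyhedral by Lemma~\ref{lem:cones}(d).
	If $K_j=\mathcal S^d_+$, then $g=2$, and the new factor is polyhedral or isometric to $(\mathcal S^{d'}_+)^\circ$ for some $2\leq d'<d$.
	On the span $V$ of $N'$, we have $\dist(\cdot,W\cap V)\leq c\dist(\cdot,W)$.
	Thus, the induction hypothesis applies to $N'$ within $V$, with a number $\Gamma'\leq\Gamma/g$.
	It gives $\dist(\lambda'',N'\cap W)\leq c\varrho^{1/\Gamma}$, and the claim follows.
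\end{proof}

\section{Necessity of the sufficient condition}\label{sec:positive}

In this section, $C=P\times K_1\times\ldots\times K_\ell$, where $P$ is convex and polyhedral and the sets $K_i$ are closed and convex.
Here and below, the factor $P$ may be absent. Let $\xb$ be a feasible point which satisfies \eqref{eq:essential}.
All notions involved are local. Thus, we may assume that $P$ is a cone and that the corresponding component of $F(\xb)$ is zero.
We treat the objective function as a constraint by setting
\[
	K_0:=\R_-\times P,\qquad \widetilde C:=K_0\times K_1\times\ldots\times K_\ell,\qquad G:=(f_0-f_0(\xb),F).
\]
Let $y:=G(\xb)$ and $A:=\nabla G(\xb)$, with blocks $y_i$ and $A_i$, and put $\sigma_i:=\sigma_{K_i-y_i}$.
Then $\mathcal C(\xb)=A^{-1}T_{\widetilde C}(y)$, and $\Lambda:=N_{\widetilde C}(y)\cap\ker A^\top$ is the cone of Fritz John multipliers.
Condition \eqref{eq:SOSC} can be satisfied for a direction $u\in\mathcal C(\xb)$ whenever
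\[
	q(\lambda,u):=\skalp{\lambda,\nabla^2G(\xb)(u,u)}+\sum_{i=1}^\ell\dr^2\delta_{K_i}(y_i;\lambda_i)(A_iu)
\]
is positive for some $\lambda\in\Lambda$.

\subsection{Approximate multipliers}

\begin{lemma}\label{lem:approx}
	Let $u\in\mathcal C(\xb)$ with $\norm u=1$, put $v:=Au$, and let $I$ be the set of all $i\geq1$ such that $(y_i,v_i)$ is not regular for $K_i$.
	For small $t>0$, there are unit vectors $\lambda^t$ such that the following holds with
	$e_t:=\sum_{i\in I}\norm{\lambda^t_i}\dist(y_i+2tv_i,K_i)$.
	\begin{enumerate}
		\item We have $\sum_{i=0}^\ell\sigma_i(\lambda^t_i)+t\norm{A^\top\lambda^t}=O(t^2+e_t)$.
		\item If $e_t=o(t^2)$, each cluster point $\lambda$ of $\lambda^t$ as $t\downarrow0$ belongs to $\Lambda$ and satisfies $q(\lambda,u)\geq\varepsilon/4$,
			where $\varepsilon$ is the constant from \eqref{eq:essential}.
	\end{enumerate}
\end{lemma}
\begin{proof}
	Put $z:=\nabla^2G(\xb)(u,u)$. By Taylor's theorem, there is $\rho\in(0,\frac12]$ such that
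	\[
		\norm{G(\xb+tu+h)-(y+tv+\tfrac12t^2z+Ah)}\leq\varepsilon t^2/8
	\]
	for small $t$ and all $h$ with $\norm h\leq\rho t$. For these $h$, \eqref{eq:essential} gives $\dist(G(\xb+tu+h),\widetilde C)\geq\varepsilon t^2/4$.
	Hence, the compact convex set $\{y+tv+\frac12t^2z+Ah\,|\,\norm h\leq\rho t\}$ has distance at least $\varepsilon t^2/8$ from $\widetilde C$.
	Separation yields a unit vector $\lambda^t$ with
	\begin{equation}\label{eq:separation}
		\sum_{i=0}^\ell\bigl(t\skalp{\lambda^t_i,v_i}-\sigma_i(\lambda^t_i)\bigr)+\tfrac12t^2\skalp{\lambda^t,z}-\rho t\norm{A^\top\lambda^t}\geq\varepsilon t^2/8.
	\end{equation}
	We multiply by $2$ and apply \eqref{eq:basic} with $h:=2tv_i$ to obtain
	\[
		\sum_{i=0}^\ell\sigma_i(\lambda^t_i)+2\rho t\norm{A^\top\lambda^t}\leq t^2\norm z+\sum_{i=0}^\ell\norm{\lambda^t_i}\dist(y_i+2tv_i,K_i).
	\]
	The summands with $i\notin I$ on the right are $O(t^2)$, so (a) holds.

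	Now let $e_t=o(t^2)$, and let $\lambda^t\to\lambda$ along a sequence $t\downarrow0$. By (a), $\sigma_i(\lambda_i)=0$ for all $i$ and $A^\top\lambda=0$, i.e., $\lambda\in\Lambda$.
	The numbers $\skalp{\lambda_i,v_i}$ are nonpositive and sum to $\skalp{A^\top\lambda,u}=0$, so they all vanish.
	Let $\Delta_i^t:=2(t\skalp{\lambda^t_i,v_i}-\sigma_i(\lambda^t_i))/t^2$. We estimate these quantities along the sequence by \eqref{eq:basic}.
	First, $\Delta^t_0\leq0$.
	For $i\in I$, convexity of the distance function gives $\Delta_i^t\leq 2e_t/t^2\to0$.
	For the other indices $i\geq1$ and each $w\in T^2_{K_i}(y_i;v_i)$, the choice $h:=tv_i+\frac12t^2w$ gives $\limsup\Delta_i^t\leq-\skalp{\lambda_i,w}$.
	By regularity in the last case and nonnegativity of the second subderivative in the case $i\in I$, we conclude
	\[
		\limsup\Delta_i^t\leq\dr^2\delta_{K_i}(y_i;\lambda_i)(v_i)\qquad\forall i\geq1.
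	\]
	Dividing \eqref{eq:separation} by $t^2/2$ and passing to the limit proves (b).
\end{proof}

\subsection{Products of standard cones}

It remains to show that the approximate multipliers of the factors with infinite curvature tend to zero fast enough.
We do so by feeding the estimate from Lemma~\ref{lem:approx}(a) into the error bound, which then bounds $e_t$ in terms of itself.

\begin{theorem}\label{thm:positive}
	Let $K_1,\ldots,K_\ell$ be standard cones such that $\beta_i:=\beta(K_i)$ and $\gamma_i:=\gamma(K_i)$ satisfy
	\begin{equation}\label{eq:criterion}
		\beta_i\prod_{j\neq i}\gamma_j<1\qquad\forall i\in\{1,\ldots,\ell\}.
	\end{equation}
	Then $C=P\times K_1\times\ldots\times K_\ell$ is exact.
\end{theorem}
\begin{proof}
	Let $u$, $v$, $I$, $\lambda^t$, and $e_t$ be as in Lemma~\ref{lem:approx}. We have to find $\lambda\in\Lambda$ with $q(\lambda,u)>0$.
	If $I=\varnothing$, then Lemma~\ref{lem:approx}(b) applies. If $\lambda_i\neq0$ for some $\lambda\in\Lambda$ and $i\in I$, then
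	$q(\lambda,u)=\infty$ by Lemma~\ref{lem:cones}(b). Thus, we may assume $I\neq\varnothing$ and
	\begin{equation}\label{eq:vanishing}
		\lambda_i=0\qquad\forall\lambda\in\Lambda,\ \forall i\in I.
	\end{equation}

	First, suppose that no factor equals $\mathcal E$. Put
	\[
		E_t:=t^2+\sum_{i\in I}\norm{\lambda^t_i}t^{2-\beta_i}.
	\]
	Then $E_t/t\to0$, and $e_t=O(E_t-t^2)$ by Lemma~\ref{lem:cones}(a). Since $\widetilde C$ is a cone, Lemma~\ref{lem:approx}(a) and \eqref{eq:dual} give
	$\lambda^t\in\widetilde C^\circ$ and
	\[
		|\skalp{\lambda^t,y}|=O(E_t),\qquad\norm{A^\top\lambda^t}=O(E_t/t),\qquad\dist(\lambda_i^t,N_{K_i}(y_i))=O(E_t/t)\quad\forall i\in I.
	\]
	Let $N$ result from $\widetilde C^\circ$ by replacing $K_i^\circ$ with the ray $N_{K_i}(y_i)$ for each $i\in I$, and let $W:=\ker A^\top\cap\{y\}^\perp$.
	Then $N\cap W=\Lambda$, and the projection of $\lambda^t$ onto $N$ is within $O(E_t/t)$ of both $\lambda^t$ and $W$.
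	The rays and $K_0^\circ$ are polyhedral. Thus, Lemma~\ref{lem:errorbound} applies with $\Gamma:=\prod_{j\geq1,\,j\notin I}\gamma_j$, and \eqref{eq:vanishing} yields
	\[
		\norm{\lambda^t_i}\leq\dist(\lambda^t,\Lambda)\leq c(E_t/t)^{1/\Gamma}\qquad\forall i\in I.
	\]
	For $X_t:=E_t/t^2\geq1$, it follows that
	\[
		X_t-1=\sum_{i\in I}\norm{\lambda^t_i}t^{-\beta_i}\leq cX_t^{1/\Gamma}\sum_{i\in I}t^{1/\Gamma-\beta_i}\leq cX_t\sum_{i\in I}t^{1/\Gamma-\beta_i}.
	\]
	By \eqref{eq:criterion}, we have $\beta_i\Gamma<1$ for $i\in I$, so the last sum tends to zero.
	Hence, $X_t\to1$ and $e_t=o(t^2)$. Lemma~\ref{lem:approx}(b) provides the desired multiplier.

	Now suppose that some factor equals $\mathcal E$. Then \eqref{eq:criterion} forces $\ell=1$, and $N_{K_1}(y_1)=\R_+\nu$ with $\skalp{\nu,v_1}=0$.
	By \eqref{eq:vanishing}, $-A_1^\top\nu$ does not belong to the polyhedral cone $A_0^\top K_0^\circ$.
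	Farkas' lemma gives $w$ with $A_0w\in K_0$ and $\skalp{\nu,A_1w}<0$.
	For large $k$, the vectors $u_k:=(u+w/k)/\norm{u+w/k}$ belong to $\mathcal C(\xb)$, and $(y_1,A_1u_k)$ is regular by Lemma~\ref{lem:cones}(b).
	Lemma~\ref{lem:approx}(b) and \eqref{eq:vanishing} give unit vectors $\mu^k\in\Lambda$ with
	$\skalp{\mu^k,\nabla^2G(\xb)(u_k,u_k)}=q(\mu^k,u_k)\geq\varepsilon/4$.
	Each cluster point $\lambda$ of $\mu^k$ belongs to $\Lambda$ and satisfies $q(\lambda,u)\geq\varepsilon/4$.
\end{proof}

\section{An obstruction for arbitrary curvature terms}\label{sec:negative}

\subsection{Links}

The following notion describes how a cone passes a lower bound from one variable to the next.

\begin{definition}\label{def:link}
	Let $K$ be a closed convex cone and $\gamma>1$. A $\gamma$-link for $K$ is a linear mapping $M$ of three real variables $a,b,r$
	and a possibly absent vector $\xi$ with the following properties.
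	\begin{enumerate}
		\item We have $M(0,1,0,0)\in K$.
		\item There is $c>0$ such that $M(a,b,r,\xi)\in K$ implies $r\geq0$, $b\geq-r$, and
			\[r+|a|\leq c\,r^{1-1/\gamma}(r+|b|)^{1/\gamma}.\]
		\item There is $\nu\in K^\circ$ with $\skalp{\nu,M(a,b,r,\xi)}=-r$ for all arguments, and each $\lambda\in K^\circ$ which is
			orthogonal to all vectors $M(0,b,0,\xi)$ is a multiple of $\nu$.
	\end{enumerate}
\end{definition}

Note that it suffices to prove the bound in (b) for $|a|$ in place of $r+|a|$.
Consequently, it remains valid, up to the constant, if $r$ is enlarged.
Inserting one such bound into another multiplies the numbers $\gamma$.

\begin{lemma}\label{lem:links}
	Each standard cone $K$ has a $\gamma(K)$-link.
\end{lemma}
\begin{proof}
	Except for $\mathcal S^d_+$, we need no $\xi$ and take the following data, padded with zeros where necessary:
	\[
	\renewcommand{\arraystretch}{1.2}
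	\begin{array}{l|l|l}
		K&M(a,b,r)&\nu\\\hline
		\mathcal Q^p_k,\ p\leq2&(b+r,\,b,\,a)&(-1,1,0)\\
		\mathcal Q^p_k,\ p>2&(2^{1/p}(b+r),\,b+a,\,b-a)&(-2^{-1/p},\frac12,\frac12)\\
		\mathcal P_\theta&(r,\,b+r,\,a)&(-1,0,0)\\
		\mathcal E&(a+b+2r,\,b+r,\,a)&(-1,1,1)
	\end{array}
	\]
	In each case, $M(0,1,0)$ is a boundary point of $K$ with normal cone $\R_+\nu$, which gives (a) and (c).
	Let $M(a,b,r)\in K$. Then $r\geq0$ by (c), and $b+r\geq0$ is evident. We check the remaining bound.

	For $p\leq2$, we have $|a|^p\leq(|b|+r)^p-|b|^p\leq pr(r+|b|)^{p-1}$.
	For $p>2$, the power mean inequality gives $(a^2+b^2)^{1/2}\leq b+r$, which is the case $p=2$.
	For $\mathcal P_\theta$, the bound is the defining inequality.
	For $\mathcal E$ and $B:=b+r>0$, we have $r\geq B(e^{a/B}-1-a/B)$. The elementary inequality $e^x-1-x\geq x^2/(2+|x|)$ gives
	$a^2\leq r(2B+|a|)$, so $|a|\leq r+\sqrt{2rB}$. If $B=0$, then $-r\leq a\leq0$, and the same bound holds.

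	For $\mathcal S^d_+$, let $\xi=(\xi_2,\ldots,\xi_{d-1})$, $\xi_1:=a$, and $\xi_d:=b$. Define $M$ by
	\[
		M_{11}:=r,\qquad M_{jj}:=r+\xi_j,\qquad M_{1j}:=M_{j1}:=\xi_{j-1}\qquad(j=2,\ldots,d),
	\]
	all other entries being zero. Property (a) is clear. If $M\succeq0$, then $r\geq0$, $b\geq-r$, and $\xi_{j-1}^2\leq r(r+\xi_j)$ for $j=2,\ldots,d$.
	These $d-1$ bounds combine to give (b) with $\gamma=2^{d-1}$.
	Let $\lambda\preceq0$ be orthogonal to all $M(0,b,0,\xi)$. Then $\lambda_{dd}=0$ and $\lambda_{jj}+2\lambda_{1,j+1}=0$ for $2\leq j<d$.
	A zero diagonal entry of $\lambda$ annihilates its row and column. Hence, the rows $d,d-1,\ldots,2$ vanish one after another,
	and (c) holds with $\nu:=-\mathtt e_1\mathtt e_1^\top$.
\end{proof}

\subsection{Nonexistence of gap-free curvature terms}

We construct a local minimizer which forces a curvature term to be positive at certain arguments, and then a second problem
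in which this positivity certifies a point that is not a local minimizer.

\begin{theorem}\label{thm:negative}
	Let $K_1$ be a closed convex set with nonempty interior, and let $y_1\in K_1$, $v_1\in T_{K_1}(y_1)$, and $\beta,c_0>0$ satisfy
	$\dist(y_1+sv_1,K_1)\geq c_0s^{2-\beta}$ for small $s>0$.
	For $j=2,\ldots,\ell$, where $\ell\geq2$, let $K_j$ be a closed convex cone with a $\gamma_j$-link, and assume $\beta\prod_{j=2}^\ell\gamma_j\geq1$.
	Then, for each nonempty convex polyhedral set $P$, the set $C=P\times K_1\times\ldots\times K_\ell$ has no gap-free curvature term.
\end{theorem}
\begin{proof}
	Suppose that $\kappa$ is a gap-free curvature term. Let $M_j$ and $\nu_j$ be the data of the links, and put $\Gamma:=\prod_{j\geq2}\gamma_j$.
	Choose $y_0\in P$ and a vector $e$ with $y_1+e\in\inn K_1$.

	\emph{The first problem.}
	We use the variables $x_0$, $s$, $a_1,\ldots,a_{\ell-1}$, and $r_j,\xi_j$ for $j=2,\ldots,\ell$, and we abbreviate $a_\ell:=s$ and $r:=\sum_{j\geq2}r_j$.
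	For $\eta\in(0,1)$, we minimize $r-\eta s^2$ subject to
	\begin{equation}\label{eq:first}
		y_0+x_0\in P,\qquad y_1+sv_1+a_1e\in K_1,\qquad M_j(a_{j-1},a_j,r_j,\xi_j)\in K_j\quad(j=2,\ldots,\ell).
	\end{equation}
	The value of the constraint mapping at the origin is $y:=(y_0,y_1,0,\ldots,0)$.

	Consider a feasible point near the origin with $r<\eta s^2$. Then $s\neq0$ and $s\geq-r>-s^2$, so $s>0$ and $r\leq s$.
	Combining the bounds from Definition~\ref{def:link}(b), we find
	\[
		c_0s^{2-\beta}\leq\dist(y_1+sv_1,K_1)\leq\norm e|a_1|\leq c\,r^{1-1/\Gamma}(r+s)^{1/\Gamma}\leq c\,\eta^{1-1/\Gamma}s^{2-1/\Gamma}
	\]
	with constants independent of $\eta$. Since $\beta\geq1/\Gamma$, this is impossible for small $\eta$.
	We fix such an $\eta$, so that the origin is a local minimizer.

	Next, let $\lambda\in N_C(y)$ be a Lagrange multiplier. Stationarity in $x_0$ gives $\lambda_0=0$.
	Stationarity in $s$ reads $\skalp{\lambda_1,v_1}+\skalp{\lambda_\ell,M_\ell(0,1,0,0)}=0$. Both summands are nonpositive, so both vanish.
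	Together with stationarity in $\xi_\ell$ and Definition~\ref{def:link}(c), this makes $\lambda_\ell$ a multiple of $\nu_\ell$, and stationarity in $r_\ell$ gives
	$\lambda_\ell=\nu_\ell$. If $\lambda_{j+1}=\nu_{j+1}$ for some $j\geq2$, then stationarity in $a_j$ gives $\skalp{\lambda_j,M_j(0,1,0,0)}=0$,
	and $\lambda_j=\nu_j$ follows in the same way. Finally, stationarity in $a_1$ gives $\skalp{\lambda_1,e}=0$, so $\lambda_1=0$.
	Conversely,
	\[
		\lambda:=(0,0,\nu_2,\ldots,\nu_\ell)
	\]
	is a multiplier. Thus, the origin is simple.

	The unit vector belonging to the variable $s$ is critical. Its image $v$ under the Jacobian of the constraint mapping has the component $v_1$ in
	block $1$, the component $M_\ell(0,1,0,0)$ in block $\ell$, and zeros elsewhere. Now (N) yields
	\begin{equation}\label{eq:kappa_positive}
		\kappa(y,\lambda,\tau v)\geq2\eta\tau^2>0\qquad\forall\tau>0.
	\end{equation}

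	\emph{The second problem.}
	The origin is a simple global minimizer of $-\skalp{\lambda,x}$ subject to $y+x\in C$, with multiplier $\lambda$ and critical cone
	$\mathcal K:=T_C(y)\cap\{\lambda\}^\perp$. By (N),
	\begin{equation}\label{eq:kappa_nonnegative}
		\kappa(y,\lambda,u)\geq0\qquad\forall u\in\mathcal K\setminus\{0\}.
	\end{equation}
	We have $v\in\mathcal K$, while $-v\notin\mathcal K$ because Definition~\ref{def:link}(b) excludes $M_\ell(0,-1,0,0)\in K_\ell$.
	Since $v_1$ is tangent to $K_1$, there are $t_k\downarrow0$ and vectors $h_k=o(t_k)$, supported in block $1$, such that
	$x_k:=t_kv+h_k$ satisfies $y+x_k\in C$. Note that $\skalp{\lambda,x_k}=0$.
	The numbers $\tau_k:=\skalp{v,x_k}$ satisfy $\tau_k/t_k\to\norm v^2>0$. Passing to a subsequence, we may assume $0<\tau_{k+1}<\tau_k/4$.
	Choose a smooth function $\chi\colon\R\to\R$ with support in $(\frac12,2)$ and $\chi(1)=1$, and put
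	\[
		\omega(\tau):=\sum_k\bigl(\norm{h_k}^2+\tau_k^3\bigr)\chi(\tau/\tau_k).
	\]
	The summands have disjoint supports and coefficients $o(\tau_k^2)$. Thus, $\omega$ is twice continuously differentiable with
	$\omega(0)=\omega'(0)=\omega''(0)=0$. With the orthogonal projector $\Pi$ onto $\{v\}^\perp$, we minimize
	\[
		f_0(x):=-\skalp{\lambda,x}+\norm{\Pi x}^2-\omega(\skalp{v,x})
	\]
	subject to $y+x\in C$. Again, the origin is simple with multiplier $\lambda$ and critical cone $\mathcal K$.
	By \eqref{eq:kappa_positive} and \eqref{eq:kappa_nonnegative}, we have $2\norm{\Pi u}^2+\kappa(y,\lambda,u)>0$ for all $u\in\mathcal K\setminus\{0\}$.
	By (S), the origin is a local minimizer. However, $f_0(x_k)\leq-\tau_k^3<0$, a contradiction.
\end{proof}

\section{Sets which admit no-gap conditions}\label{sec:characterizations}

\subsection{Nonlinear conic programming}

\begin{theorem}\label{thm:main}
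	Let $C=P\times K_1\times\ldots\times K_\ell$ for a nonempty convex polyhedral set $P$ and standard cones $K_1,\ldots,K_\ell$.
	The following statements are equivalent.
	\begin{enumerate}
		\item For all $n$, $f_0$, and $F$, a feasible point of \eqref{P} is an essential local minimizer of second order if and only if SOSC holds there.
		\item There exists a gap-free curvature term for $C$.
		\item We have $\beta(K_i)\prod_{j\neq i}\gamma(K_j)<1$ for all $i\in\{1,\ldots,\ell\}$.
	\end{enumerate}
\end{theorem}
\begin{proof}
	By Theorem~\ref{thm:positive} and Proposition~\ref{prop:sufficient}, (c) implies (a). By Proposition~\ref{prop:exact_gapfree}, (a) implies (b).
	Suppose that (c) fails, say for $i=1$. Then $\beta(K_1)>0$, and $\ell\geq2$ because $\beta(K_1)<1$.
	By Lemmas~\ref{lem:cones}(c) and~\ref{lem:links}, Theorem~\ref{thm:negative} applies, so (b) fails.
\end{proof}

Evaluating (c) gives the following special cases.

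\begin{corollary}\label{cor:examples}
	With or without a polyhedral factor, a gap-free curvature term exists
	\begin{enumerate}
		\item for each single standard cone;
		\item for a product of $\ell\geq2$ $p$-order cones with a common exponent $p$ if and only if $p>p_\ell$, where $p_\ell$ is the solution of
			$(2-p)p^{\ell-1}=(p-1)^{\ell-1}$ in $(1,2)$;
		\item for the product of a $p$-order cone and $k$ second-order cones if and only if $p>2-2^{-k}$;
		\item for the product of a $p$-order cone and $\mathcal S^d_+$ if and only if $p>2-2^{1-d}$;
		\item for $\mathcal P_\theta\times\mathcal P_\theta$ if and only if $\theta<(\sqrt5-1)/2$;
		\item for no product of $\mathcal E$ with one or more standard cones.
	\end{enumerate}
\end{corollary}

The number $p_\ell$ is well defined since $(2-p)(p/(p-1))^{\ell-1}$ decreases strictly from $\infty$ to $0$ on $(1,2)$. We have
\[
	p_2=\tfrac12(1+\sqrt5),\qquad p_3\approx1.802,\qquad p_4\approx1.895,\qquad 2-p_\ell\sim2^{1-\ell}\quad(\ell\to\infty).
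\]
In particular, the existence of no-gap conditions is not preserved under products.

\subsection{Convex semialgebraic sets}

By Corollary~\ref{cor:examples}(c), each $p$-order cone with $p<2$ loses its no-gap conditions when sufficiently many second-order cones are added.
We now determine all convex semialgebraic sets with interior points for which this does not happen.
We use three standard facts, see \cite[Section~4]{DM}. Semialgebraic families of nonempty sets have semialgebraic selections.
Bounded semialgebraic curves have one-sided limits. A semialgebraic function $\varrho\colon(0,1)\to[0,\infty)$ either vanishes near $0$ or satisfies
$\varrho(s)\sim cs^\alpha$ as $s\downarrow0$ for some $c>0$ and $\alpha\in\mathbb Q$.

\begin{theorem}\label{thm:semialgebraic}
	For a closed convex semialgebraic set $K\subset\R^m$ with nonempty interior, the following statements are equivalent.
	\begin{enumerate}
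		\item The set $K\times(\mathcal Q^2_3)^\ell$ is exact for each $\ell\in\N$.
		\item The set $K\times(\mathcal Q^2_3)^\ell$ has a gap-free curvature term for each $\ell\in\N$.
		\item All pairs $(y,v)$ with $y\in K$ and $v\in T_K(y)$ are regular, i.e., $K$ is parabolically regular.
	\end{enumerate}
\end{theorem}
\begin{proof}
	If (c) holds, then $I=\varnothing$ in Lemma~\ref{lem:approx} by Lemma~\ref{lem:cones}(b), and (a) follows.
	By Proposition~\ref{prop:exact_gapfree}, (a) implies (b). Suppose that (c) fails for a pair $(y,v)$; we may assume $y=0$.
	Then there are $\lambda\in N_K(0)\cap\{v\}^\perp$ and real numbers $\tau_1,\tau_2,\tau_3$ with
	\[
		0\leq\dr^2\delta_K(0;\lambda)(v)<\tau_1<\tau_2<\tau_3<\inf\{-\skalp{\lambda,w}\,|\,w\in T^2_K(0;v)\}.
	\]
	For $\tau>0$, consider the semialgebraic function
	\[
		\varrho_\tau(s):=\min\{\norm h\,|\,sv+h\in K,\ -2\skalp{\lambda,h}\leq\tau s^2\},
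	\]
	which is finite because $h=-sv$ is admissible.
	By the definition of the second subderivative, $\varrho_{\tau_1}(s)/s\to0$ along some sequence $s\downarrow0$.
	On the other hand, $\varrho_{\tau_3}(s)$ is not $O(s^2)$. Otherwise, for a semialgebraic choice of minimizers $h(s)$, the limit
	$w:=\lim_{s\downarrow0}2h(s)/s^2$ would belong to $T^2_K(0;v)$ and satisfy $-\skalp{\lambda,w}\leq\tau_3$.
	Hence, there is $\zeta>0$ such that
	\begin{equation}\label{eq:scales}
		\varrho_{\tau_1}(s)\leq s^{1+\zeta},\qquad\varrho_{\tau_3}(s)\geq s^{2-\zeta}\qquad\text{for small }s>0.
	\end{equation}

	Fix $k\geq1$ with $2^k\zeta>1$. The cone $R:=\{(r,b,a)\in\R_+^2\times\R\,|\,a^2\leq rb\}$ is linearly isomorphic to $\mathcal Q^2_3$, and the existence of a
	gap-free curvature term is invariant under linear isomorphisms. We show that $K\times R^{m+2k}$ has no such term.
	For parameters $\iota\in\{0,1\}$ and $\tau>0$, consider the problem
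	\begin{equation}\label{eq:twins}
	\begin{aligned}
		\text{minimize}\quad&-\skalp{\lambda,h}+b_k+\sum\nolimits_{j=1}^kr_j-\tfrac12\tau s^2\\
		\text{subject to}\quad&sv+h\in K,\qquad(b_0,b_0,h_i)\in R\quad(i=1,\ldots,m),\\
		&(b_j,s,b_{j-1})\in R,\qquad(r_j,a_j,a_{j-1})\in R\quad(j=1,\ldots,k)
	\end{aligned}
	\end{equation}
	in the variables $s$, $h$, $b_0,\ldots,b_k$, $a_1,\ldots,a_{k-1}$, and $r_1,\ldots,r_k$, where $a_0:=\iota b_0$ and $a_k:=s$.

	Let $\lambda'\in N_K(0)$ and $\mu^i,\eta^j,\vartheta^j\in R^\circ$ be multipliers of the four groups of constraints at the origin.
	The first two components of a vector in $R^\circ$ are nonpositive, and the third vanishes if the second does.
	Stationarity in $s$ reads $\skalp{\lambda',v}+\sum_j\eta^j_2+\vartheta^k_2=0$, so all of these summands vanish.
	Stationarity in $a_{k-1},\ldots,a_1$ then shows that the last two components of all $\eta^j$ and $\vartheta^j$ vanish.
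	Stationarity in $r_j$, in $b_k,\ldots,b_0$, and in $h$ gives
	\[
		\vartheta^j=-\mathtt e_1,\qquad\eta^k=-\mathtt e_1,\qquad\eta^j=0\quad(j<k),\qquad\mu^i=0,\qquad\lambda'=\lambda.
	\]
	These vectors do form a multiplier. Thus, the origin is simple, and its multiplier does not depend on $(\iota,\tau)$.

	For a critical direction, $-\skalp{\lambda,h}=-\skalp{\lambda,sv+h}$, $b_k$, and all $r_j$ are nonnegative, so they vanish.
	The constraints then force all variables except $s$ to vanish. Hence, the critical cone is the ray $s\geq0$.
	On this ray, the Jacobian of the constraint mapping acts independently of $(\iota,\tau)$, and the Hessian of the Lagrangian takes the value $-\tau s^2$.

	For $(\iota,\tau)=(1,\tau_3)$, the origin is a local minimizer. Indeed, at a feasible point with negative objective value, we have
	$s>0$, $-2\skalp{\lambda,h}\leq\tau_3s^2$, and $r:=\sum_jr_j\leq\tau_3s^2$. If $s$ is small, \eqref{eq:scales} and $a_{j-1}^2\leq ra_j$ give
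	\[
		s^{2-\zeta}\leq\norm h\leq\sqrt m\,a_0\leq\sqrt m\,r^{1-2^{-k}}s^{2^{-k}}\leq cs^{2-2^{-k}},
	\]
	which contradicts $2^{-k}<\zeta$.

	If a gap-free curvature term existed, (N) for this problem, $\tau_2<\tau_3$, and (S) would make the origin a local minimizer for $(\iota,\tau)=(0,\tau_2)$ as well.
	This is false. For small $s>0$, let $h$ attain $\varrho_{\tau_1}(s)$, put $b_j:=s(\norm h/s)^{2^j}$, and let $a_1,\ldots,a_{k-1}$ and all $r_j$ be zero.
	These points are feasible and tend to the origin as $s\downarrow0$. By \eqref{eq:scales}, their objective value is at most
	$\frac12(\tau_1-\tau_2)s^2+s^{1+2^k\zeta}$, which is negative for small $s$. Thus, (b) fails.
\end{proof}

\section{Concluding remarks}\label{sec:conclusions}

For products of standard cones, the second subderivative gives no-gap conditions whenever any curvature term does,
and the inequality \eqref{eq:criterion} tells when this is the case.
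The positive part covers cones with empty second-order tangent sets and needs no constraint qualification.
The negative part already applies to problems with a unique Lagrange multiplier.
Among convex semialgebraic sets with interior points, parabolic regularity turns out to be exactly what is needed if the number of additional second-order cone constraints is not limited.

Two restrictions should be kept in mind. First, our impossibility results concern terms which depend on the set, the point, the multiplier, and the direction.
They do not apply to constructions which use the whole Jacobian of $F$, such as those in \cite{OYZ,Pe94}.
Second, (S) asks for positivity in each nonzero critical direction, as does \eqref{eq:SOSC}. One could instead ask for a uniform positive lower bound on the unit critical directions,
which is a different requirement if $\kappa$ is not lower semicontinuous.
Theorem~\ref{thm:semialgebraic} is unaffected by this change since the critical cone of \eqref{eq:twins} is a ray.
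We do not know whether (b) still implies (c) in Theorem~\ref{thm:main} for this variant.

\end{document}
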